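# A Short Proof of Global Optimality in Nonrigid Distortion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Tian and Narasimhan showed that alternating nearest-neighbor search with a "pull-back" of the test image recovers a nonrigid distortion at a geometric rate, and that $O(C^d\log 1/\epsilon)$ training samples suffice for error $\epsilon$ in $d$ parameters. For non-invertible warps, their proof assigns parameters to images that the model cannot generate, using a Lipschitz extension of the inverse mapping to the whole image space. In this work, we prove their theorem by one chain of inequalities that involves no inverse mapping. The algorithm and the rate are unchanged, the hypotheses are strictly weaker, and invertible warps need no separate treatment. Rescaling a single finite set then gives the sample bound with an explicit constant.

## 1 Introduction

A picture seen through moving water, or printed on a moving cloth, is a warped copy $I_p$ of a template $T$. Recovering the parameter $p\in\mathbb R^d$ is a non-convex problem, and a single nearest-neighbor search needs on the order of $(1/\epsilon)^d$ samples to solve it within error $\epsilon$. The main theorem of Tian and Narasimhan [1, Theorem 2] says that an iterated search does far better: after $K+1$ rounds, its error is at most $\gamma^{K+1}r_0$ for every $\|p\|\le r_0$, with an explicit $\gamma<1$.

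Their analysis has three stages. *Firstly*, it treats invertible warps, using the mapping $M$ that sends $I_p$ to $p$. *Secondly*, since a non-invertible pull-back produces images outside the model, it extends $M$ to all images. *Thirdly*, it repeats the convergence proof while tracking the parameters that the extension assigns to these images.

In this work, we replace the three stages by one argument. The intuition is that the algorithm uses the pulled-back image only to rank the training samples. Hence only its distances to other images matter, and it needs no parameter of its own.

We prove **(a)** the convergence theorem, **(b)** the sample bound, and **(c)** the pull-back bound, which is a hypothesis of the theorem. No result of [1] is assumed. Part (a) uses only the triangle inequality, part (b) adds a comparison of volumes, and part (c) uses the mean value theorem.

## 2 Related Work

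We discuss only the works closest to the theorem and to our proof.

**Data-driven descent.** The algorithm, the conditions and the rate are due to Tian and Narasimhan [1,2]. So are the idea of spending equally many samples on each scale and the identity used in Appendix B. However, the general theorem in [1] requires a Lipschitz condition at images outside the model.

**Hierarchical descent.** The same authors later analyzed a patch-based algorithm under a relaxed Lipschitz condition [3,4]; see also the thesis [5]. Their guarantee for one nearest-neighbor predictor already compares distances in the image space, and it is the closest precedent for our argument. However, it concerns a different algorithm under different hypotheses. (We describe the proofs in [3,4] from memory, and have not seen the text of [5].)

**Cascaded regression.** Cascaded pose regression [6] and supervised descent [7] also refine an estimate by repeated learned corrections. They use trained regressors, and their conditions differ from those considered here.

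**Decoding and quantization.** Comparing a nearest point with a competitor, at the price of twice the noise, is a standard device, used for example in instance-optimal decoding [8,9]. The volume bound for nets is classical [10], and coding successive residuals is the idea of multistage quantization [11]. We claim none of these tools as new. Our contribution is to derive the full theorem of [1] from them directly.

## 3 Distortion Model

Fix any norm on $\mathbb R^d$ and write $D_r=\{u:\|u\|\le r\}$. Each parameter $p$ determines an image $I_p$ in a normed space, with $I_0=T$. The unknown parameter lies in $D_{r_0}$. A *training set* is a set $P\subset\mathbb R^d$ whose images $I_a$, $a\in P$, are known. A *pull-back* $H$ takes an image and a parameter and returns an image; $H(I_p,q)$ is meant to approximate $I_{p-q}$.

The leading example is the backward warp with a $2\times d$ matrix of bases $B(x)$:

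$$I_p(x)=T\big(x+B(x)p\big),\qquad x\in\mathbb R^2. \tag{1}$$

This form is needed only in Theorem 3.

## 4 The Iterative Algorithm

### 4.1 The Intuition

Suppose a hiker locates herself by matching a blurred photograph against an album of sharp photographs taken at known places. The blurred photograph is not the exact view from anywhere, but this causes no difficulty. Blur of size $\delta$ changes the distance to each page by at most $\delta$, so the page she picks is at most $2\delta$ farther from the true view than the best page. This conclusion compares two sharp views, and both belong to real places.

### 4.2 The Algorithm

The following is Algorithm 1 of [1].

> **Algorithm 1**
>
> **INPUT** The training images $\{I_a\}_{a\in P}$ and the test image $I_p$.
>
> Set $q_0=0$ and $J_0=I_p$. For $k=0,\dots,K$:
>
> 1. Choose $a_k\in P$ minimizing $\|J_k-I_{a_k}\|$.
> 2. Set $q_{k+1}=q_k+a_k$.
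> 3. Set $J_{k+1}=H(I_p,q_{k+1})$.
>
> **OUTPUT** $q_{K+1}$.

Ties may be broken arbitrarily. If $P$ is infinite, we presuppose, as [1] does, that the minimum is attained.

## 5 Global Optimality for Invertible and Non-Invertible Warping

### 5.1 Three conditions

Let $L_2>0$, $R\ge0$ and $\beta\ge0$.

**Lipschitz condition.** For $u\in D_{r_0}$ and $a\in P$,

$$\|u-a\|\le L_2\|I_u-I_a\|. \tag{2}$$

**Pull-back condition.** Whenever $p$ and $p-q$ lie in $D_{r_0}$,

$$\|H(I_p,q)-I_{p-q}\|\le R\|p-q\|. \tag{3}$$

**Density at radius $r$.** For every $u\in D_r$, some $b\in P$ satisfies

$$\|I_u-I_b\|\le\beta r/L_2. \tag{4}$$

All three are among the hypotheses of [1, Theorem 2]. Eqn. (2) is the upper bound in its Eqns. (15)–(16), restricted to a model image and a training image. Eqns. (3) and (4) are its Eqns. (17) and (8).

### 5.2 The convergence theorem

**Theorem 1 (Global convergence of Algorithm 1.)** *Let $\gamma=2RL_2+\beta<1$ and $r_k=\gamma^kr_0$. Suppose Eqns. (2) and (3) hold, and Eqn. (4) holds at the radii $r_0,\dots,r_K$. Then for every $p\in D_{r_0}$,*

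$$\|q_{K+1}-p\|\le\gamma^{K+1}r_0. \tag{5}$$

*In particular, if Eqn. (4) holds at every radius $r\le r_0$, then $q_K\to p$.*

The proof, which is the hiker's argument with $\delta=Rr_k$, is in Appendix A. In the notation of [1], $q_{K+1}=M'_K(I)$ and $p=M(I)$, so Eqn. (5) is exactly the conclusion of [1, Theorem 2]. The invertible case [1, Theorem 1] rests on the identity $H(I_p,q)=I_{p-q}$ and is the case $R=0$.

### 5.3 The number of training samples

Theorem 1 asks for density at only finitely many radii, so one finite set per radius suffices.

**Theorem 2 (Logarithmically many samples.)** *Suppose Eqn. (3) holds, $\beta>0$, $\gamma=2RL_2+\beta<1$, and for some $L_1>0$,*

$$L_1\|I_u-I_v\|\le\|u-v\|\le L_2\|I_u-I_v\|\qquad(u,v\in D_{r_0}). \tag{6}$$

*For $0<\epsilon<r_0$, there is a training set $P$ with*

$$|P|\le\Big(1+\frac{2L_2}{\beta L_1}\Big)^d n,\qquad n=\Big\lceil\frac{\log(r_0/\epsilon)}{\log(1/\gamma)}\Big\rceil, \tag{7}$$

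*on which $n$ rounds of Algorithm 1 estimate every $p\in D_{r_0}$ within $\epsilon$.*

*Proof* Put $\theta=\beta L_1/L_2$. Choose points of $D_1$ one at a time, each farther than $\theta$ from the earlier ones, for as long as possible. The balls of radius $\theta/2$ around them are disjoint and lie in $D_{1+\theta/2}$. By volume, the process stops at a set $A$ of at most $(1+2/\theta)^d$ points, and every point of $D_1$ is then within $\theta$ of $A$. Take

$$P=r_0A\cup r_1A\cup\dots\cup r_{n-1}A\subset D_{r_0}.$$

For $k<n$, each $u\in D_{r_k}$ is within $\theta r_k$ of some $b\in r_kA$. The left half of Eqn. (6) gives $\|I_u-I_b\|\le\theta r_k/L_1=\beta r_k/L_2$, which is Eqn. (4). The right half gives Eqn. (2). By Theorem 1, the error is at most $\gamma^nr_0\le\epsilon$. □

Since $\theta<1$, the bound is at most $3^d(L_2/\beta L_1)^dn$. This gives Eqns. (12) and (19) of [1], with the dimensional constant and the rounding made explicit.

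### 5.4 The pull-back operator

For completeness, we verify Eqn. (3) in the setting of [1, Theorem 5]. Consider the model (1), and assume, as is done there, that $x\mapsto x+B(x)q$ is onto. For each $y$, choose any preimage $x$ and define

$$H(I,q)(y)=I(x),\qquad y=x+B(x)q. \tag{8}$$

**Theorem 3 (The pull-back bound.)** *Let $T$ and $B$ be differentiable on $\mathbb R^2$. Suppose $\|\nabla T\|_1\le Q_1$, and every entry of $B$ satisfies $|B_{ij}|\le B_0$ and $\|\nabla B_{ij}\|_1\le B_1$. Then*

$$\|H(I_p,q)-I_{p-q}\|_\infty\le Q_1B_0\min(2,B_1\|q\|_1)\,\|p-q\|_1. \tag{9}$$

The proof is in Appendix B. The constant is half of that in [1]. Since $\|q\|\le2r_0$ in Eqn. (3), for these norms we may take $R=2Q_1B_0\min(1,B_1r_0)$.

## 6 Possible Extensions

**Other image distances.** The proofs of Theorems 1 and 2 use only the symmetry and the triangle inequality of the image distance. They therefore hold for any pseudometric, such as a distance between features, provided all the conditions are stated in it.

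**A sample bound independent of $R$.** Eqn. (7) blows up as $\gamma\to1$, but this is avoidable. Build $A$ with $\theta/2$ in place of $\theta$, and let $P$ be the union of the sets $2^{-j}r_0A$ over integers $0\le j<\log_2(r_0/\epsilon)$. For $\epsilon<r\le r_0$, one of these $j$ satisfies $r\le2^{-j}r_0<2r$. Every point of $D_r$ is then within $\theta r$ of $P$, so Eqn. (4) holds at $r$. Since $r_0,\dots,r_{n-1}$ all exceed $\epsilon$, Theorem 2 also holds with

$$|P|\le\Big(1+\frac{4L_2}{\beta L_1}\Big)^d\big\lceil\log_2(r_0/\epsilon)\big\rceil. \tag{10}$$

Thus one training set serves every pull-back with $\gamma<1$, and only the number of rounds depends on $R$.

## 7 Conceptual comparisons with previous proofs

**Extending the inverse mapping.** The proof in [1] connects the residual $p-q_k$ to the sample $a_k$ through a third point $M(J_k)$. It estimates both legs using a Lipschitz condition outside the model. Ours passes from parameters to images once, at a pair of model images. The extension, the third point and the two estimates on it all disappear.

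The extension is a real restriction, as a classical example shows. Take three-pixel images with the maximum norm. Let the parameters form the plane $p_1+p_2+p_3=0$ with the same norm, and let $I_p=p$ and $r_0=2$. Then Eqn. (2) holds with $L_2=1$. The image $(\frac12,\frac12,\frac12)$ is at distance $\frac32$ from each of

$$(2,-1,-1),\qquad(-1,2,-1),\qquad(-1,-1,2).$$

Every parameter has a nonpositive coordinate, so it is at distance at least $2$ from one of these points. Hence every extension of $M$ needs $L_2\ge\frac43$. With $R=\frac38$ and $\beta=\frac18$, Theorem 1 gives the rate $\gamma=\frac78$, while no extension satisfies $2RL_2+\beta<1$.

**Covering in the image space.** The count in [1] covers a ball of images using an estimate for $d$-dimensional balls. This needs further justification, because the image space has larger dimension and the centers must be model images. Covering the parameter ball avoids both issues.

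**Using relaxed Lipschitz conditions.** The argument of [3,4] assumes two threshold implications: close parameters give close images, and distant parameters give distant images. It also needs a margin between the thresholds. To reach Theorem 1 along that route, one must choose the thresholds, check the margin, and adapt the sampling assumption to Eqn. (4). Our proof shares its comparison of image distances but needs none of these steps. The saving here is more modest than the saving over [1].

## 8 Failure cases

Under the conditions of Section 5.1, convergence can fail already at $\gamma=1$. Let $d=1$, $r_0=4$ and $I_p(x)=|x-p|$ on $[-4,4]$, with the maximum norm. Then $\|I_u-I_v\|=|u-v|$ on $D_4$, so $L_2=1$. The set $P=[-4,\frac12]\cup[\frac32,3]$ satisfies Eqn. (4) with $\beta=\frac12$ at every $r\le4$. Let $H(I_p,q)=I_{p-q}$, except that $H(I_4,3)$ is

$$J(x)=\min\big(\tfrac14+|x-1|,\ \tfrac34+|x|\big).$$

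Since $\|J-I_1\|\le\frac14$, Eqn. (3) holds with $R=\frac14$, and $\gamma=1$. For $p=4$, the first round gives $q_1=3$ and $J_1=J$. Now $\|J-I_0\|\le\frac34$, while $\|J-I_a\|\ge J(a)\ge\frac34$ for all $a\in P$. The algorithm may therefore choose $a_k=0$ in every later round, and its error stays at $1$.

## 9 Future Work

The bounds (7) and (10) remain exponential in $d$; reducing this dependence under locality assumptions is the subject of [3,4]. Like [1], we ignore occlusion and resampling, and prove the pull-back bound only for backward warps. It would be useful to have conditions on $T$ and $B$ that are easy to check and that imply $2RL_2<1$.

## Appendix A

### Proof of global convergence

*Proof (of Theorem 1)* We show by induction that $\|p-q_k\|\le r_k$ for $0\le k\le K+1$. The case $k=0$ is the assumption $p\in D_{r_0}$.

Let $k\le K$ and suppose $u=p-q_k$ lies in $D_{r_k}\subset D_{r_0}$. Then $\|J_k-I_u\|\le Rr_k$, by Eqn. (3) if $k\ge1$ and because $J_0=I_p$ if $k=0$. Choose $b\in P$ for $u$ by Eqn. (4) at radius $r_k$. Then

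$$
\begin{aligned}
\|u-a_k\|/L_2&\le\|I_u-I_{a_k}\| &&\text{by Eqn. (2)}\\
&\le Rr_k+\|J_k-I_{a_k}\| &&\text{triangle inequality}\\
&\le Rr_k+\|J_k-I_b\| &&\text{choice of }a_k\\
&\le 2Rr_k+\beta r_k/L_2 &&\text{triangle inequality and Eqn. (4).}
\end{aligned}
$$

Since $u-a_k=p-q_{k+1}$, this says $\|p-q_{k+1}\|\le\gamma r_k=r_{k+1}$. □

## Appendix B

### Proof of the pull-back bound

*Proof (of Theorem 3)* Fix $y$, and let $x$ be its preimage in Eqn. (8). By Eqn. (1),

$$H(I_p,q)(y)=T\big(y+B(x)(p-q)\big),\qquad I_{p-q}(y)=T\big(y+B(y)(p-q)\big).$$

We have $\|x-y\|_\infty\le B_0\|q\|_1$. So each entry of $B(x)-B(y)$ has absolute value at most $c=\min(2B_0,\,B_1B_0\|q\|_1)$, the second bound coming from the mean value theorem. The two arguments of $T$ therefore differ by at most $c\|p-q\|_1$ in the maximum norm. By the mean value theorem again, the two values differ by at most $Q_1c\|p-q\|_1$. □
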